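# An Elementary Proof of the Error Bounds for Spatially Clustered Coefficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatially clustered coefficient (SCC) regression penalizes differences of regression coefficients along a spanning tree. Li and Sang (2019) bounded its prediction and estimation errors under a column bound and a restricted eigenvalue condition. The standard proof of such bounds applies an exponential tail inequality to every column of the design, then calibrates the tuning parameter against a union bound. We give a proof that needs none of this. In depth-first order, all noise terms belonging to one covariate come from a single random walk, which a second-moment calculation controls. Under the same design conditions, we obtain the same error bounds for independent, mean-zero errors with a common finite variance. The tuning parameter need only satisfy $n\lambda_n^2\to\infty$. The deterministic part of the proof is the usual lasso argument.

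**Keywords:** Depth-first search; Fused lasso; Kolmogorov's inequality; Restricted eigenvalue; Spanning tree.

## 1. Introduction

In spatial regression, the effect of a covariate is often stable within subregions and different between them. The SCC method of Li and Sang (2019) estimates such effects at $n$ locations by fusing coefficients along a minimum spanning tree. With $p$ covariates, a change of variables turns it into a lasso with $np$ columns. Their main result, Theorem 1, bounds the prediction and estimation errors of this lasso.

The simplest proof we know for bounds of this type is the standard one (Bickel, Ritov, and Tsybakov 2009; Hastie, Tibshirani, and Wainwright 2015, chap. 11). Its probabilistic half uses a sub-Gaussian tail inequality and a union bound to show that no column correlates strongly with the noise. Its deterministic half converts that fact into error bounds. The recent formalization of Coretto (2026) has the same structure. First-order optimality conditions sharpen the deterministic half (Koltchinskii, Lounici, and Tsybakov 2011), but require the same control of the noise. Analyses tailored to fusion penalties also commonly use Gaussian tails (Hütter and Rigollet 2016; Dalalyan, Hebiri, and Lederer 2017; Ortelli and van de Geer 2018), although Padilla (2022) allows heavier tails in graph denoising.

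For SCC, the standard proof needs an additional hypothesis. The model of Li and Sang specifies only the mean and variance of its independent, identically distributed errors. They remark that their column bound makes the noise terms sub-Gaussian, but this requires a tail condition on the errors.

In this article, we replace the probabilistic half by one observation: in depth-first order, the vertices below any edge form an interval. Every noise term is therefore a combination of at most three values of a random walk, and Kolmogorov's inequality bounds them together. The proof uses no exponential moments, no union bound over edges, and no calibration of constants. It also covers the model as stated, with no tail condition.

The ingredients are known. Padilla et al. (2018) used depth-first search to reduce fused lasso denoising on a graph to a chain, with sub-Gaussian errors and entropy bounds; this is the closest earlier idea. Ortelli and van de Geer (2018) used the explicit inverse of the rooted incidence matrix of a tree. On a chain, the role of partial sums is familiar from the taut string (Davies and Kovac 2001). Our contribution is to combine these ideas with Kolmogorov's inequality to prove the SCC theorem.

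Section 2 states the model and results, Section 3 compares the two proofs, and Section 4 discusses limitations. Complete proofs follow in the supplementary materials.

## 2. Methodology

### 2.1. SCC Model

At locations $s_1,\dots,s_n$, with $n\ge2$, we observe

$$y(s_i)=\sum_{k=1}^p x_k(s_i)\beta_k(s_i)+\epsilon(s_i), \tag{1}$$

where the errors are independent with mean $0$ and variance $\sigma^2\in(0,\infty)$. The covariates $\mathbf x_k=(x_k(s_1),\dots,x_k(s_n))^{\mathrm T}$ and a spanning tree on the locations are fixed. If they are random and independent of the errors, our statements hold conditionally on them. The tree need not be a minimum spanning tree.

Let $\mathbf H$ have one row for each edge, with entries $1$ and $-1$ at its endpoints and zeros elsewhere. Define

$$\widetilde{\mathbf H}=\begin{pmatrix}\mathbf H\\ n^{-1}\mathbf 1^{\mathrm T}\end{pmatrix},\qquad \boldsymbol\theta_k=\widetilde{\mathbf H}\boldsymbol\beta_k,\qquad \widetilde{\mathbf X}=\big[\operatorname{diag}(\mathbf x_1)\widetilde{\mathbf H}^{-1},\dots,\operatorname{diag}(\mathbf x_p)\widetilde{\mathbf H}^{-1}\big].$$

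The inverse exists because a vector is determined by its edge differences and its mean. Stacking the $\boldsymbol\theta_k$ gives $\mathbf y=\widetilde{\mathbf X}\boldsymbol\theta+\boldsymbol\epsilon$. The edge differences are indexed by the set $B$ of those $\ell\in\{1,\dots,np\}$ not divisible by $n$. An SCC estimator $\widehat{\boldsymbol\theta}$ is any minimizer over $\mathbf t\in\mathbb R^{np}$ of

$$\frac1n\|\mathbf y-\widetilde{\mathbf X}\mathbf t\|_2^2+\lambda_n\|\mathbf t_B\|_1. \tag{2}$$

### 2.2. Theoretical Properties

Write $A=\{\ell\in B:\theta_\ell\ne0\}\cup B^c$. The design conditions are those of Li and Sang.

**Assumption 1.** There are positive constants $C_1$ and $\Phi$, not depending on $n$, such that:

(a) every column of $\widetilde{\mathbf X}$ has squared Euclidean norm at most $nC_1$;

(b) whenever $\|\mathbf u_{A^c}\|_1\le3\|\mathbf u_A\|_1$,

$$\frac1n\|\widetilde{\mathbf X}\mathbf u\|_2^2\ge\Phi\|\mathbf u\|_2^2. \tag{3}$$

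**Theorem 1.** *Under model (1) and Assumption 1, for any $\lambda_n>0$, with probability at least $1-144\,pC_1\sigma^2/(n\lambda_n^2)$ every minimizer of (2) satisfies*

$$\frac1n\|\widetilde{\mathbf X}\boldsymbol\theta-\widetilde{\mathbf X}\widehat{\boldsymbol\theta}\|_2^2\le\frac{9\lambda_n^2|A|}{4\Phi}, \tag{4}$$

$$\|\boldsymbol\theta-\widehat{\boldsymbol\theta}\|_2\le\frac{3\lambda_n\sqrt{|A|}}{2\Phi}. \tag{5}$$

*In particular, for bounded $p$, the probability tends to one whenever $n\lambda_n^2\to\infty$.*

The proof is in Section S.1. Theorem 1 of Li and Sang asserts (4) and (5), with probability tending to one, when

$$\lambda_n\sqrt{n/\log n}\ge4\sqrt{2(1+C_2)C_1^2\sigma^2} \tag{6}$$

for a constant $C_2>0$. Since (6) implies $n\lambda_n^2\to\infty$, their theorem follows.

We have read $p$ as fixed in their asymptotics. The next result shows that their theorem follows even if $p$ is allowed to depend on $n$. It is not needed for fixed $p$.

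**Proposition 1.** *Under Assumption 1, $p\le|A|\le18C_1/\Phi$ for all $n\ge4C_1/\Phi$.*

## 3. Comparison With the Standard Proof

Both proofs show that $\mathbf V=\widetilde{\mathbf X}^{\mathrm T}\boldsymbol\epsilon/n$ satisfies $\|\mathbf V\|_\infty\le\lambda_n/4$ with high probability. For Gaussian errors, the standard proof bounds the moment generating function of each $V_\ell$, optimizes a Chernoff bound, and sums over the columns. Under (6), this gives

$$\sum_{\ell=1}^{np}\Pr\Big(|V_\ell|>\frac{\lambda_n}{4}\Big)\le2np\exp\Big(-\frac{n\lambda_n^2}{32C_1\sigma^2}\Big)\le2p\,n^{1-(1+C_2)C_1}. \tag{7}$$

One then uses the standardization of the covariates to get $C_1\ge1$, so that the exponent is negative. We have not seen the online supplement containing Li and Sang's proof. We compare with this argument because their main text points to it and it reproduces their constants.

Two examples show that the standard argument cannot prove the theorem under model (1) alone. Neither is used in our proof. Both take $p=1$, $\boldsymbol\theta=\mathbf 0$, and equality in (6), so that $A=\{n\}$.

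### 3.1. Example 1: A Design Without a Tree

Replace $\widetilde{\mathbf X}$ by $\sqrt n\,\mathbf I$, which satisfies Assumption 1 with $C_1=\Phi=1$. Then $|\widehat\theta_\ell|=(|\epsilon(s_\ell)|/\sqrt n-\lambda_n/2)_+$ for $\ell<n$. Hence (5) requires $\max_{\ell<n}|\epsilon(s_\ell)|\le2\sqrt n\lambda_n$.

For Laplace errors, this event has probability $(1-e^{-c\sqrt{\log n}})^{n-1}$ for some $c>0$, which tends to zero. Any proof must therefore use more about the design than Assumption 1.

### 3.2. Example 2: The Union Bound on a Path

Let the tree be a path and $\mathbf x_1=\mathbf 1$. The columns of $\widetilde{\mathbf X}$ are $\mathbf 1$ and, up to sign, centered indicators of initial segments, so we may take $C_1=1$. The entries of $\widetilde{\mathbf X}\mathbf u$ have mean $u_n$, so (3) holds with $\Phi=1/10$.

Take Student $t_3$ errors. About $n/3$ columns have all entries at least $1/3$ in absolute value. In a sum of independent symmetric terms, the remaining terms together oppose the largest one with probability at most $1/2$. Each of these columns therefore satisfies, for some $c>0$ and all large $n$,

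$$\Pr\Big(|V_\ell|>\frac{\lambda_n}4\Big)\ge\frac12\Pr\Big(\max_i|\epsilon(s_i)|>\frac{3n\lambda_n}4\Big)\ge c\,n(n\log n)^{-3/2}.$$

The sum on the left of (7) diverges, so no improved tail inequality can rescue that union bound. Theorem 1 still applies.

## 4. Conclusions and Discussion

Under Assumption 1, the SCC error bounds follow from one second-moment inequality per covariate and one comparison of objective values. The logarithm and the constants in (6) play no role.

The simplification lies in the probabilistic half; the deterministic half is standard. If one assumes Gaussian errors and quotes their tail bound, the standard proof is about as short as ours, and the saving is in tools rather than lines. In that special case, (7) also gives a polynomially small failure probability, whereas our bound under (6) is $O(1/\log n)$. The theorem of Li and Sang asserts no rate for this probability.

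Proposition 1 also shows that Assumption 1 is restrictive: with constants independent of $n$, only boundedly many edges can carry a jump. The finite-sample statement in Theorem 1 is proved for each $n$ separately, so it remains valid when $\Phi$ depends on $n$.

## Supplementary Materials

### S.1. Proof of Theorem 1

We use Kolmogorov's inequality: if $M_j=Z_1+\dots+Z_j$ has independent, mean-zero summands with finite variances, then for $t>0$,

$$t^2\Pr\Big(\max_{j\le n}|M_j|>t\Big)\le\sum_{i=1}^n\mathrm EZ_i^2.$$

For completeness, here is the classical proof. Let $\tau$ be the first $j$ with $|M_j|>t$, or $n$ if there is none. The terms of $M_\tau=\sum_iZ_i1\{\tau\ge i\}$ are orthogonal, because $\{\tau\ge i\}$ depends only on $Z_1,\dots,Z_{i-1}$. Thus $\mathrm EM_\tau^2$ is at most the right side. By Markov's inequality, it is at least the left side.

**Step 1: the noise.** Root the tree, and number the locations in the order in which a depth-first search first visits them. This only permutes the observations. The search finishes a subtree before leaving it, so the locations below any edge form an interval $D=\{a+1,\dots,b\}$.

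The vector $\mathbf 1_D-\frac{b-a}{n}\mathbf 1$ has mean zero, a unit jump across that edge, and no other jump. Up to sign, it is therefore the column of $\widetilde{\mathbf H}^{-1}$ for that edge. The last column of $\widetilde{\mathbf H}^{-1}$ is $\mathbf 1$. Hence, with $M_{k,j}=\sum_{i\le j}x_k(s_i)\epsilon(s_i)$, every entry of $\widetilde{\mathbf X}^{\mathrm T}\boldsymbol\epsilon$ has the form

$$\pm\Big(M_{k,b}-M_{k,a}-\frac{b-a}{n}M_{k,n}\Big)\qquad\text{or}\qquad M_{k,n}.$$

Since $\mathbf x_k$ is itself a column of $\widetilde{\mathbf X}$, Assumption 1(a) gives $\operatorname{var}(M_{k,n})\le nC_1\sigma^2$. By Kolmogorov's inequality,

$$\Pr\Big(\|\widetilde{\mathbf X}^{\mathrm T}\boldsymbol\epsilon\|_\infty>\frac{n\lambda_n}4\Big)\le\sum_{k=1}^p\Pr\Big(\max_j|M_{k,j}|>\frac{n\lambda_n}{12}\Big)\le\frac{144\,pC_1\sigma^2}{n\lambda_n^2}.$$

**Step 2: the error.** Suppose $\|\widetilde{\mathbf X}^{\mathrm T}\boldsymbol\epsilon\|_\infty\le n\lambda_n/4$, and put $\mathbf u=\widehat{\boldsymbol\theta}-\boldsymbol\theta$. The objective (2) is no larger at $\widehat{\boldsymbol\theta}$ than at $\boldsymbol\theta$. Since $A^c\subseteq B$ and $\boldsymbol\theta_{A^c}=\mathbf 0$, this gives

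$$\frac1n\|\widetilde{\mathbf X}\mathbf u\|_2^2\le\frac2n\boldsymbol\epsilon^{\mathrm T}\widetilde{\mathbf X}\mathbf u+\lambda_n\big(\|\mathbf u_A\|_1-\|\mathbf u_{A^c}\|_1\big)\le\frac{\lambda_n}2\big(3\|\mathbf u_A\|_1-\|\mathbf u_{A^c}\|_1\big).$$

The left side is nonnegative, so (3) applies to $\mathbf u$. Using $\|\mathbf u_A\|_1\le\sqrt{|A|}\,\|\mathbf u\|_2$, we obtain

$$\Phi\|\mathbf u\|_2^2\le\frac1n\|\widetilde{\mathbf X}\mathbf u\|_2^2\le\frac{3\lambda_n\sqrt{|A|}}2\,\|\mathbf u\|_2.$$

The outer terms give (5), and substituting (5) on the right gives (4). ∎

### S.2. Proof of Proposition 1

Put $m=|A|$. Since $B^c\subseteq A$, we have $p\le m$.

The degrees of the tree are positive and sum to $2n-2$, so more than half of the vertices have degree at most two. Since $\|\mathbf x_1\|_2^2\le nC_1$, one of these, say $s_v$, has $x_1(s_v)^2\le2C_1$. Let $\mathbf w\in\mathbb R^{np}$ have the $v$th column of $\widetilde{\mathbf H}$ as its first block, and zeros elsewhere. Then

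$$\|\mathbf w\|_1\le3,\qquad\|\mathbf w\|_2\ge1,\qquad\|\widetilde{\mathbf X}\mathbf w\|_2^2=x_1(s_v)^2\le2C_1.$$

Let $\boldsymbol\eta$ have independent uniform signs on $A$ and zeros elsewhere, and put $\mathbf u=3\boldsymbol\eta+m\mathbf w$. For every choice of signs,

$$3\|\mathbf u_A\|_1-\|\mathbf u_{A^c}\|_1\ge9m-3m\|\mathbf w\|_1\ge0,$$

so (3) applies. Averaging over the signs removes all cross terms and yields

$$\Phi m^2\le\Phi\,\mathrm E\|\mathbf u\|_2^2\le\frac1n\mathrm E\|\widetilde{\mathbf X}\mathbf u\|_2^2\le9C_1m+\frac{2C_1m^2}{n}.$$

For $n\ge4C_1/\Phi$, the last term is at most $\Phi m^2/2$. Hence $m\le18C_1/\Phi$. ∎
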